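# The Storage Cost of Error-Resilient Training: One Copy for Fixed Finite-State Learning Rules, Two for Black-Box Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded training protects a distributed neural network using little more than one copy of its weights, while communicating only vectors. Existing strategies with these costs rely on a linear weight update, which excludes rounding, clipping, Adam and saturating Hebbian rules. The general-purpose alternative, diskless checkpointing, stores two copies. We prove two results on whether the second copy is needed.

(i) It is not needed for any fixed deterministic local rule with finitely many synaptic states and signal values, on any network with enough synapses per neuron in each node. Our strategy uses $P+2t$ nodes in place of $P$, each with $1+O(\eta)$ times the uncoded storage. With high probability it reproduces training exactly, provided worst-case errors affect at most $t$ nodes in any two consecutive phases of the strategy. When errors are rare, its amortized computation and communication are within constant factors of uncoded training. These factors are polynomial in $t$, $1/\eta$ and the numbers of states and signal values. We assume error-free controllers that hold an $O(\eta)$ fraction of the memory and do vector-size work on average.

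(ii) It is needed for a random $b$-bit rule given as a black box, started from random weights. Suppose a strategy survives the loss of one node, has negligible reliable memory, and communicates a vanishing fraction of the weights per round. Suppose it evaluates the rule $O(1)$ times per synapse per error-free round, and $2^{o(b)}$ times overall. Then it stores $2-o(1)$ copies, whatever code it uses.

## I. Introduction

Von Neumann had the nervous system in mind when he asked how to compute reliably with components that fail [1]. A learning system poses this question in a demanding form. Its synapses hold nearly all of its state, and all of them may change at every step. Neurons are far fewer, so one would like to pay for reliability per neuron and not per synapse.

The CodeNet strategy of Dutta, Bai, Low and Grover [2] comes close to this for stochastic gradient descent (SGD) in exact arithmetic. A linear code commutes with the rank-1 update of a weight matrix. The matrix can therefore be encoded once and kept encoded by exchanging vectors, using only a few extra nodes.

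Rounding or clipping the weights destroys this commutation, as do Adam and Hebbian rules with saturating synapses. Hebbian learning is left open in [2], and optimizers such as Adam in [3]. For such rules there are two obvious options. One can re-encode the weights after every iteration, which requires matrix-size communication. Or one can encode them occasionally and keep that old version beside the current one, which doubles the storage. We ask whether this choice is forced.

**Summary of Results:** Theorem 1 shows that it is not forced for any fixed finite-state local rule, once each node has enough synapses per neuron. Our strategy, *RewindNet*, encodes the weights occasionally but does not keep the old version. When that version is needed, each node reconstructs it by running its synapses backward in place, even if the rule is not invertible. The costs are amortized, their constants grow exponentially with the bit precision, and small error-free controllers are assumed.

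Theorem 2 shows that the choice is forced for a high-precision rule used as a black box. With little communication and little extra computation, any strategy needs essentially two copies. Diskless checkpointing is thus asymptotically storage-optimal in that setting.

### A. Related Works

Checksums that are preserved by a computation go back to Huang and Abraham [4]. CodeNet uses $P+4t\sqrt P$ nodes against $t$ errors, and Generalized PolyDot codes [3] improve its error tolerance. Both need linear updates. Lagrange coding [5] and coded state machines [6] handle polynomial maps, but multiply the number of nodes by roughly the degree.

Diskless checkpointing [7], [8] handles arbitrary updates, and memory-efficient versions leave almost half of the memory to the application [9]. The closest work to ours is that of Plank and Li [7]. They save overwritten data in a buffer of fixed size and take a new coded checkpoint when it fills. We adopt this structure. In training, however, every weight may be overwritten in every iteration, so a small buffer of that kind fills at once. Kim, Plank and Dongarra [10] avoid copies by reverse computation, for matrix operations that can be undone. Non-invertible steps can be undone by recording the lost information [11], [12], but that record generally grows with every step.

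Our backward procedure adapts an idea of Hopcroft and Ullman [13], who recover the previous state of a finite automaton by looking back over its input (see also [14]). Our error detection is an interactive proof in the style of [15]–[17]. Verification was combined with erasure codes in [18]. Our lower bound uses the label-prediction method developed for memory-hard functions [19], [20].

### B. Key Novelties

(i) **Saving only what is actually lost.** Given a log of the neurons' signals, a synapse with $q$ states loses information at most $q-1$ times, however long the log is. These moments can be found online at constant amortized cost, with no extra memory per synapse.

(ii) **No algebraic assumptions.** The rule need not be linear, of low degree or invertible, and the layers need not be dense.

(iii) **A converse for all codes.** Theorem 2 allows arbitrary encodings and arbitrary movement of work between nodes. Its proof shows that each synapse must be paid for twice: either its state is held twice for computing, or an old state is held as well for recovery.

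## II. Background and Problem Formulation

Logarithms are in base 2, and constants in $O(\cdot)$ are absolute unless stated otherwise.

### A. Background: Local Learning Rules

The network is split into $P$ *blocks*. A block is a simple bipartite graph with $m$ edges, called *synapses*, and at most $n$ vertices, called *ports*. A port is a point where a neuron attaches to the block. We write a synapse as $(i,j)$, with $i$ on the output side and $j$ on the input side. Let

$$M=Pm,\qquad d=m/n.$$

In [2], each dense $N\times N$ layer is cut into a $\sqrt P\times\sqrt P$ grid, which gives $d=N/(2\sqrt P)$.

A *local rule* has a set $Q$ of $q\ge2$ states, a finite set $\Sigma$ of at least two signals, a finite field $\mathbb F$, and maps

$$\varphi:Q\times\Sigma^2\to Q,\qquad \psi,\psi':Q\times\Sigma^2\to\mathbb F.$$

A state occupies $b=\lceil\log q\rceil$ bits. In *round* $\tau$, each port $k$ receives a signal $\sigma_k(\tau)$ and returns a sum $y_k(\tau)$, and each synapse is updated. With $x_{ij}=(w_{ij}(\tau-1),\sigma_i(\tau),\sigma_j(\tau))$,

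$$y_i(\tau)=\sum_j\psi(x_{ij}),\qquad y_j(\tau)=\sum_i\psi'(x_{ij}),\qquad w_{ij}(\tau)=\varphi(x_{ij}),\tag{1}$$

where the sums run over synapses. Integer sums are obtained by taking $\mathbb F$ to be a large prime field.

A deterministic *neuron program* chooses the signals from the data and the sums returned so far, including those returned earlier in the same round. It uses $O(Pn)$ words of memory, and $O(Pn)$ operations and words of communication per round. A *word* has $\kappa=\lceil\log|\mathbb F|\rceil$ bits.

An iteration of backpropagation takes three rounds: feedforward, backpropagation and update. The signals carry activations, errors and the name of the stage. A state may include optimizer registers and eligibility traces. Thus (1) covers finite-precision SGD, Adam and Hebbian rules, with any deterministic rounding and clipping.

### B. Assumptions

*Nodes.* Each node has an error-prone *array*, which stores and processes the weights, and an error-free *controller*. The controllers run the neuron program and do the encoding, checking and decoding. This division follows Error Model 1 of [2]. Unlike [2], we assume no reliable disk for the weights.

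*Error model.* While an array is *faulty*, an adversary controls its replies and its memory. Changes to the memory persist afterwards. The adversary is computationally unbounded and knows everything except the controllers' undisclosed random choices. Missing or malformed replies are replaced by default values.

*Data and setup.* The data can be read again when needed, and the initial encoding is error-free. The rule, the programs and the wiring are fixed and are not counted as storage.

*Costs.* An operation on words, an evaluation of the rule and a step to the next synapse each cost one operation. Communication includes the traffic between an array and its own controller.

### C. Goal

Uncoded training stores $Mb$ bits. Each round costs $\Theta(M)$ array operations, and $O(Pn)$ controller operations and words of communication. We want error resilience with nearly the same storage and with the same order of cost per round.

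## III. Main Results

### A. One Copy Suffices for Every Fixed Rule

RewindNet works in *phases*. Each phase attempts some rounds and then commits or discards them. We count one *error* for each array that is faulty at some time during a phase.

**Theorem 1.** Let $0<\eta<1$, $1\le t\le P\le n$ and $|\mathbb F|\ge\max\{M,q,|\Sigma|\}$. Suppose that

$$d\ge \frac{q|\Sigma|\kappa}{\eta},\qquad 1\le K\le\frac{\eta d}{\lceil\log|\Sigma|\rceil},$$

where $K$ is an integer. For every local rule, RewindNet uses $P+2t$ nodes and phases of at most $K$ rounds. Each node stores at most $(1+O(\eta))mb$ bits, of which $O(\eta mb)$ are in its controller.

Suppose that $T$ rounds are requested and at most $f$ errors occur. Put $T^*=T+(f+1)K$. Except with probability $13M(T+f)/|\mathbb F|$, the following hold.

1. All committed sums and weights equal those of error-free training.
2. If at most $t$ distinct arrays are faulty during any two consecutive phases, all $T$ rounds are committed.
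3. Each array performs $O(q^2mT^*)$ operations, apart from what it does while faulty. The controller operations and the words communicated, summed over all nodes, are
$$O\!\left(\Big(q|\Sigma|Pn+\frac{tqM}{\eta K}\Big)T^*\right).$$

The strategy is described in Section IV, and the proof is in Appendices A–C.

To interpret the bounds, fix the rule and take $K$ as large as allowed. Suppose that $T\ge K$ and $f=O(T/K)$. With constants that now depend on the rule, a round costs $O(M)$ array operations on average, and $O(tPn/\eta^2)$ controller operations and words. The total storage is $(1+O(\eta+t/P))Mb$.

**Comparison with CodeNet:** For fixed $\eta$, these are the orders of overhead that [2] states for linear updates: a constant factor in computation and a factor $O(t)$ in communication. Our condition $P\le n$ holds in its regime $P^{3/2}=o(N)$. CodeNet has much smaller constants, and it corrects an error without repeating earlier rounds. In RewindNet an error can cost $K$ rounds of work.

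### B. Two Copies Are Necessary for Black-Box Rules

Fix any network with $M$ synapses and distinctly named ports. Let $q=2^b$ and $|\mathbb F|\ge q$. In round $\tau$, a uniformly random data item $\xi_\tau\in Q$ is revealed, and port $k$ receives the signal $(k,\tau,\xi_\tau)$. The initial states are uniformly random, $(\varphi,\psi)$ is a uniformly random function, and $\psi'=0$. All these choices are independent.

A *black-box strategy* has at most $M$ nodes, which can learn about the rule only by *queries* that evaluate it at one point.

- Node $k$ keeps $S_k$ bits between rounds and has unlimited workspace within a round.
- The initial memories are arbitrary functions of the initial states and of shared random coins. The coins and all past data are freely available afterwards, but the initial states are not.
- Each message is charged for its payload and for a self-delimiting header that gives its sender, receiver and time.
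- Some nodes, with total memory $S_0$, may be reliable. Any other node may be *erased* between two rounds. Its memory is then cleared, and everyone is told.

Let $S=\sum_kS_k$ be the total memory, including $S_0$.

**Theorem 2.** Let $0<\varepsilon\le1/4$, $\lambda\ge1$, $T\ge3\lambda/\varepsilon^2$, $B\ge MT$ and $b\ge(8/\varepsilon)\log B$. Consider a black-box strategy for $T$ rounds that obeys the following budgets, whatever answers its queries receive.

1. Without an erasure, it makes at most $\lambda MT$ queries and communicates at most $\varepsilon^3MbT/\lambda$ bits.
2. With or without an erasure, it makes at most $B$ queries.

Suppose that for each choice of at most one erasure, with probability at least $1-\varepsilon/M$, every sum is output correctly in its own round. Then

$$S+S_0\ge(2-O(\varepsilon))\,Mb.$$

The proof is in Appendix D. Recovery may use unlimited communication, and the fault is only one announced erasure.

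The constant 2 is tight. Let each of $P$ nodes keep its current block and a copy from the last checkpoint, and let one more node keep the XOR of these copies [8]. Take a checkpoint every $\Theta(\varepsilon^{-3})$ rounds, and recover a lost block by decoding and replay. When $d$ and $P$ are large enough, this meets the hypotheses with $\lambda=1$, $B=2MT$, $S_0=0$ and $S\le(2+\varepsilon)Mb$.

The two theorems concern different regimes. In Theorem 1 the network is large compared with $q$ and $|\Sigma|$. In Theorem 2 the state space is too large to search.

## IV. The Proposed RewindNet Strategy

### A. Some Notations

The rounds are grouped into *windows* of $K$ rounds. The current window consists of rounds $o+1,\dots,o+K$. The last committed round is $c$, with $o\le c<o+K$, and $w(c)$ is the *checkpoint*. The *log* of a block lists the signals that its ports have received after round $o$.

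### B. Running a Synapse Backward

Fix a synapse $(i,j)$, and let $a_\tau=\varphi(\cdot,\sigma_i(\tau),\sigma_j(\tau))$ be its update map in round $\tau$. For $o\le s\le\tau$, define

$$U(s,\tau)=(a_\tau\circ\cdots\circ a_{s+1})(Q),\qquad U(\tau,\tau)=Q.$$

These sets depend only on the log, and each contains the true state $w_{ij}(\tau)$. We say that the synapse *merges* in round $\tau$ if $a_\tau$ is not injective on $U(o,\tau-1)$.

As a toy example, take a saturating counter on $\{0,1,2\}$ that is told to go up, down, up, down, and so on. No update is injective on $Q$, so each one seems to lose information. But after the first round the state lies in $\{1,2\}$, where going down is injective. It then lies in $\{0,1\}$, where going up is injective. Only the first round is a merge. The next lemma generalizes this.

**Lemma 1.** For any signals, a synapse merges at most $q-1$ times in a window. There is a procedure that decides from the log whether round $\tau$ is a merge and, if it is not, computes $w_{ij}(\tau-1)$ from $w_{ij}(\tau)$. It uses $O(q)$ words of workspace and keeps nothing between calls. One call for each round of a window costs $O(q^2K)$ operations in total.

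An array therefore pushes the old state of a synapse onto a stack only when that synapse merges. To undo a round, it visits its synapses in reverse order. It pops the stack at each merge and uses Lemma 1 elsewhere. Addresses need not be stored, because the log determines where the merges are.

### C. Layout of Nodes

There are $P$ *base* nodes, one per block, and two groups of $t$ *parity* nodes, one *active* and one *standby*.

Pack each block of the checkpoint into at most $m$ words, viewed as elements of $\mathbb F_{2^\kappa}$. Encode these word by word with a systematic $(P+t,P)$ Reed–Solomon code. The active parity arrays hold the parity symbols. Any $P$ of the $P+t$ resulting strings determine the others.

Each controller has a secret uniform key $\zeta\in\mathbb F_{2^\kappa}$. It keeps the *hash* $\sum_kx_k\zeta^k$ of its string $(x_0,x_1,\dots)$. The controllers also keep the logs, the state of the neuron program at round $c$, and one stack for each base array. The stacks share a pool, allocated in pages of $n$ words, and may hold $\eta M$ entries in total.

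### D. Strategy Description

The first parities and hashes are computed during setup. Each phase then has five steps.

**[Step 1: Repair].** The base and active parity arrays stream their contents to their controllers, which test the hashes. Let $Z$ be the set of arrays that fail.

If $Z$ is nonempty, a *rebuilding pass* follows. In it, $P$ arrays outside $Z$ stream their contents again, and the controllers decode word by word into the arrays in $Z$. These streams are also tested. If any fail, they join $Z$ and the pass is repeated. The strategy halts if $|Z|$ ever exceeds $t$.

Finally, each base array receives a fresh copy of its log.

**[Step 2: Run].** For $\tau=c+1,c+2,\dots$, the arrays receive their signals and report their sums. Each array also reports how many of its synapses merge in round $\tau$.

The step ends, with $c'=\tau$, if $\tau=\min\{T,o+K\}$ or if these merges would overflow the pool. In that case the update of round $\tau$ is not applied. Otherwise the arrays make the announced pushes and update in place.

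**[Step 3: Propose].** Each base array now holds $w(c'-1)$. It computes $w(c')$ one synapse at a time and streams this *proposal* without storing it. The controllers encode the proposals into the standby arrays and compute new hashes. They also keep the old hashes.

**[Step 4: Rewind and audit].** Each base array runs backward from $w(c'-1)$ to $w(c)$. Along the way it answers the questions of the audit in Lemma 2. It completes the rewind whatever the outcome.

**[Step 5: Decide].** If all blocks pass, the phase is committed. The base arrays replay their logs up to $w(c')$, the parity groups swap roles, and the new hashes and neuron state replace the old ones. We set $c=c'$. If $c=o+K$, we set $o=c$ and clear the logs.

If some block fails, the neuron program and the logs return to round $c$. In both cases the stacks are emptied.

**Lemma 2.** Suppose that a controller has seen the true $w(c)$ in Step 1. Call a reported sum or a proposal *wrong* if it differs from what (1) gives from $w(c)$ and the logged signals. There is an audit with the following properties.

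1. A non-faulty array that started Step 2 with $w(c)$ always passes.
2. The probability that a sum or the proposal is wrong and the block passes is at most $(4K+3)/|\mathbb F|$.
3. The controller spends $O(m)$ operations on each stream. Each round costs it $O(q|\Sigma|n)$ operations and words of communication, and costs the array $O(m+q|\Sigma|n)$ operations besides rewinding. Both use $O(q|\Sigma|n+K)$ words of workspace.

**Remark:** Secret tests matter against worst-case errors. A corruption $E$ of a weight matrix with $Ex=0$ and $\delta^TE=0$ changes neither the feedforward nor the backpropagation product. Parity checks on those products alone cannot expose it. Such null-space corruptions are also discussed in [21].

## V. Discussion and Conclusions

Linearity is not needed for error-resilient training with one copy of the weights and vector-size communication. At fixed precision, a log of the neurons' activity makes almost every synaptic update reversible. For black-box rules of high precision, the second copy cannot be avoided by any code.

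Theorem 1 is an asymptotic statement, and its constants are impractical at the precisions common today. Its costs are amortized over rounds, so it does not bound the latency of a single synchronous round. It also does not cover faulty controllers or synapses that toss private coins. It remains open whether particular rules, such as Adam, admit one-copy strategies with overhead polynomial in $b$. By Theorem 2, a strategy that achieves this at all precisions must use the structure of the rule.

## Appendix A. Analysis of the Backward Procedure

*Proof of Lemma 1.* For $o\le s<\tau$, call the pair $(s,\tau)$ *lossy* if $a_\tau$ is not injective on $U(s,\tau-1)$. Equivalently, $|U(s,\tau)|<|U(s,\tau-1)|$.

For fixed $s$, the size $|U(s,\tau)|$ starts at $q$, never increases with $\tau$, and stays positive. Hence each $s$ begins at most $q-1$ lossy pairs. Taking $s=o$ bounds the number of merges. Let $\ell_\tau$ be the number of $s$ for which $(s,\tau)$ is lossy. Counting lossy pairs in both ways gives

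$$\sum_{\tau=o+1}^{o+K}\ell_\tau\le(q-1)K.\tag{2}$$

The procedure examines $s=\tau-1,\tau-2,\dots,o$ in turn. It maintains the table of $a_{\tau-1}\circ\cdots\circ a_{s+1}$, whose image is $U(s,\tau-1)$. Testing whether $(s,\tau)$ is lossy takes $O(q)$ operations, as does extending the table to $s-1$.

If all these pairs are lossy, then $(o,\tau)$ is lossy and round $\tau$ is a merge. Otherwise the procedure stops at the first pair $(s,\tau)$ that is not lossy. Since $U(o,\tau-1)\subseteq U(s,\tau-1)$, round $\tau$ is then not a merge. Moreover, $w_{ij}(\tau-1)$ is the only element of $U(s,\tau-1)$ that $a_\tau$ maps to $w_{ij}(\tau)$.

The call costs $O(q(\ell_\tau+1))$ operations, and (2) gives the total. ∎

## Appendix B. Error Detection Mechanism

*Proof of Lemma 2.* A *key* is a uniformly random triple $(u,v,g)$ of vectors over $\mathbb F$, indexed by the output ports, the input ports and $Q$ respectively. Define

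$$\Phi(w;u,v,g)=\sum_{(i,j)}u_iv_j\,g(w_{ij}).$$

If $w\ne w'$, then $\Phi(w;\cdot)-\Phi(w';\cdot)$ is a nonzero trilinear form, because the graph is simple. A nonzero trilinear form vanishes at a uniformly random point with probability at most $3/|\mathbb F|$.

**Preparation.** All random choices below are fresh in each phase and stay secret until they are disclosed.

- In Step 1 the controller picks a key $(u^c,v^c,g^c)$ and stores $\Phi(w(c);u^c,v^c,g^c)$.
- In Step 2 it picks a uniform vector $r$ indexed by the ports. For each round it stores $\sum_ir_i\hat y_i(\tau)$ and $\sum_jr_j\hat y_j(\tau)$, where $\hat y$ denotes the reported sums.
- In Step 3 it picks a key $(u^{c'},v^{c'},g^{c'})$ and computes the value $z_{c'}$ of $\Phi$ on the proposal.

**The audit.** There is one stage for each $\tau=c',c'-1,\dots,c+1$, during which the array should hold $w(\tau-1)$. Write $w_{ij}=w_{ij}(\tau-1)$ and $\sigma_k=\sigma_k(\tau)$. Stage $\tau$ examines three *claims* about sums of the form

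$$\sum_{(i,j)}u_iv_j\,h(w_{ij},\sigma_i,\sigma_j).$$

The first claim is that $(u,v,h)=(u^\tau,v^\tau,g^\tau\circ\varphi)$ gives $z_\tau$. It is true exactly when $z_\tau=\Phi(w(\tau);u^\tau,v^\tau,g^\tau)$. The other two are that $(r,\mathbf 1,\psi)$ and $(\mathbf 1,r,\psi')$ give the two values stored for round $\tau$.

(a) For each claim, the controller discloses $v$. The array returns the table

$$A(i,a,\beta)=\sum_{j:\;w_{ij}=a,\ \sigma_j=\beta}v_j\qquad(a\in Q,\ \beta\in\Sigma).$$

The controller checks that the claimed value equals $\sum_{i,a,\beta}u_i\,h(a,\sigma_i,\beta)A(i,a,\beta)$.

(b) The controller picks a new key $(u^{\tau-1},v^{\tau-1},g^{\tau-1})$, or takes the stored key if $\tau-1=c$. It discloses $u^{\tau-1}$ and $g^{\tau-1}$. The array returns

$$C_j=\sum_iu_i^{\tau-1}g^{\tau-1}(w_{ij}).$$

The controller picks a uniform $\mu\in\mathbb F^\Sigma$. For each of the three tables it checks that

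$$\sum_{i,a,\beta}u_i^{\tau-1}g^{\tau-1}(a)\,\mu_\beta\,A(i,a,\beta)=\sum_jv_j\,\mu_{\sigma_j}C_j.\tag{3}$$

(c) The controller sets $z_{\tau-1}=\sum_jv_j^{\tau-1}C_j$. If $\tau-1=c$, it checks this against the value stored in Step 1.

The block passes if all checks hold. True answers satisfy every check. Each answer takes one pass over the synapses and has $O(q|\Sigma|n)$ entries. This proves properties 1 and 3.

**Soundness.** The reported sums and the proposal are fixed independently of $r$ and of the key for $c'$. If one of them is wrong, then some claim is false, except with probability $3/|\mathbb F|$.

Suppose that a claim of stage $\tau$ is false and that the checks in (a) and (b) hold. By (a), the table returned for that claim is not the true table. It was fixed independently of $(u^{\tau-1},g^{\tau-1},\mu)$. So, except with probability $3/|\mathbb F|$, the left side of (3) differs from its true value.

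In that case the returned vector $C$ is not the true one. It was fixed independently of $v^{\tau-1}$. So, except with probability $1/|\mathbb F|$,

$$z_{\tau-1}\ne\Phi(w(\tau-1);u^{\tau-1},v^{\tau-1},g^{\tau-1}).$$

Then either the next stage has a false claim or the final check fails. There are at most $K$ stages, so a union bound gives property 2. ∎

## Appendix C. Error Tolerance and Complexity Analysis

*Proof of Theorem 1.* We first analyze an *ideal* execution. In it, each hash test is replaced by an exact comparison with the string that was hashed. A block is also made to fail its audit whenever one of its sums or its proposal is wrong.

**Correctness.** We show by induction that two statements hold at the start of every phase.

- (I) The controllers' logs, neuron state and hashes are those of error-free training through round $c$.
- (II) Every base or active parity array that was not faulty in the previous phase holds its correct string.

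Both hold after setup. By (II), an array can enter $Z$ only if it is faulty in the current or the previous phase. Under the hypothesis of part 2, we therefore have $|Z|\le t$, and the strategy does not halt.

Suppose that Step 1 finishes. Its last rebuilding pass, if there is one, used $P$ correct streams. So every base controller has seen the true $w(c)$, and every base or active parity array that is not faulty in this phase holds its correct string.

A non-faulty base array then follows (1) with the logged signals, whatever other arrays do. Its stack is stored reliably. By (I), its state in round $\tau$ lies in $U(o,\tau)$ at each synapse. Lemma 1 therefore returns it to $w(c)$ in Step 4. If the phase is discarded, (I) and (II) are preserved.

If the phase is committed, no sum or proposal is wrong. The signals were computed by the neuron program from these sums. By induction on the order in which signals and sums were produced, all of them equal those of error-free training, and so do the proposals. The new parities and the replay then give (I) and (II) for $c'$. This proves part 1.

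Call a phase *clean* if no array is faulty during it. By Lemma 2, a clean phase that does not halt commits at least one round. At most $f$ phases are not clean. This proves part 2, and shows that there are at most $T+f$ phases.

**Number of phases and passes.** Committed phases cover disjoint sets of rounds. A clean phase that ends by overflow covers more than $\eta M$ merges, counting those of round $c'$. By Lemma 1, a window has at most $(q-1)M$ merges. Each window thus has at most $(q-1)/\eta+1\le q/\eta$ committed clean phases. The total number of phases is $O(qT^*/(\eta K))$.

Every rebuilding pass of a phase except the last enlarges $Z$. So a phase has at most $|Z|$ such passes. Each error can place an array in $Z$ in at most two phases. Hence there are at most $2f$ rebuilding passes in all.

**Costs.** At most $T+fK$ rounds are attempted. In a phase, an array calls the procedure of Lemma 1 at most three times per synapse and round: to count, to push and to rewind. These calls cost $O(q^2Km)$ per window for the committed phases, and $O(q^2Km)$ for each discarded phase. Since $q|\Sigma|n\le m$, all other array work is $O(m)$ per attempted round, phase or pass. This gives $O(q^2mT^*)$ operations per array.

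The controllers spend $O(q|\Sigma|Pn)$ operations and words per attempted round on the neuron program and the audits. Streaming, hashing, stack traffic and resending the logs cost $O(M)$ per phase or pass. Each encoded or decoded word is a linear combination of $P$ words. Coding therefore costs $O(tM)$ per phase or pass, including $O(tP^2)$ for the interpolation coefficients. Multiplying by the counts above proves part 3.

**Storage.** A log has at most $Kn\lceil\log|\Sigma|\rceil\le\eta m$ bits. The stack entries take $O(\eta mb)$ bits per controller. Since $P\le n$ and $K\le d\le n$, all other data of a node, apart from its array's string, fit in $O(q|\Sigma|n)$ words. This is $O(\eta m)$ bits by the assumption on $d$.

**The real execution.** With the same random choices, the real and ideal executions agree until a hash test or an audit wrongly passes.

The ideal execution does not depend on the hash keys. Two different strings have the same hash only if the key is a root of a nonzero polynomial of degree less than $m$. This has probability at most $m/|\mathbb F|$, and there are at most $2P(T+3f)$ hash tests.

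There are at most $P(T+f)$ audits. By Lemma 2, each wrongly passes with probability at most $(4K+3)/|\mathbb F|\le7m/|\mathbb F|$. The two executions therefore differ with probability at most $13M(T+f)/|\mathbb F|$. ∎

## Appendix D. The Storage Lower Bound

### A. Labels and Predictions

A *position* is a pair $(e,\tau)$ of a synapse and a time $0\le\tau\le T$. Its *label* is $L_{e,\tau}=w_e(\tau)$. For $e=(i,j)$ and $\tau<T$, its *point* is $(L_{e,\tau},\sigma_i(\tau+1),\sigma_j(\tau+1))$. Distinct positions have distinct points, so the labels are independent and uniform.

We may therefore generate the instance as follows. Choose the labels $L$, the data, and a uniformly random table $\Gamma$ for $(\varphi,\psi)$, all independently. Then overwrite the $\varphi$-value at the point of each $(e,\tau)$ with $L_{e,\tau+1}$. Let $\Omega$ consist of $\Gamma$, the data and the strategy's coins. It is independent of $L$.

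We make one change: the overwrite at the point of $(e,\tau)$ takes effect only in round $\tau+1$. Everything that happens through round $\tau$ is then independent of $\xi_{\tau+1}$. It is also determined by $\Omega$ and the labels of times at most $\tau$. A query lands on a point before its overwrite with probability at most $1/q$. So the change affects an execution with probability at most $B/q$. We work with the changed executions from now on.

A *hit* on $(e,\tau)$ is a query at its point in round $\tau+1$ or later. If that point has not been queried by the end of round $\tau+1$, its $\psi$-value is still uniform given everything the nodes have seen. The sum that contains it is then correct with probability $1/|\mathbb F|$. Hence, for each fixed choice of at most one erasure,

$$\Pr[(e,\tau)\text{ is not hit in round }\tau+1]\le\frac{\varepsilon}{M}+\frac{2B+1}{q}\le\frac{2\varepsilon}{M}.\tag{4}$$

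The last step uses $B\ge M/\varepsilon$ and $q\ge B^{32}$.

A *run* is a deterministic procedure that is given $\Omega$ and an input, and makes at most $B^2$ queries, each in a specified round. It *predicts* $(e,\tau)$ if it hits that position without having hit $(e,\tau)$ or $(e,\tau-1)$ earlier. A hit on $(e,\tau)$ *touches* both $(e,\tau)$ and $(e,\tau+1)$.

Each hit position is either predicted or first hit after its predecessor. The touched set is therefore a union of time intervals along synapses, one starting at each predicted position. A *hint* for a prediction gives the index of its query, its synapse and the two ends of its interval. A hint takes at most $4\log B+4\le\varepsilon b$ bits, including a continuation bit.

Let $H$ denote entropy. A random list of $a$ hints has entropy at most $\varepsilon b\,\mathbb Ea+1$. Likewise, a random list of messages has entropy at most its expected charge plus one. For a set $G$ of positions, $L_G$ denotes their labels.

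**Lemma 3.** Let $X$ and $D$ be random variables, where $D$ determines disjoint sets $O$ and $G$ of positions. Consider a run whose input is a function of $(\Omega,D,L_G,X)$. Suppose that it touches only positions in $G\cup O$, that it predicts every position in $O$, and that $D$ gives the query indices of these predictions. Then

$$H(X\mid\Omega,D,L_G)-H(X\mid\Omega,D,L_{G\cup O})\ \ge\ b\,\mathbb E|O|-H(D).$$

*Proof.* We first recover $L_O$ from $(\Omega,D,L_G,X)$ by simulating the run. At each listed query, we read the predicted label off the query itself.

The signals of a query identify the only position it could hit. If that position is in $G$, or is in $O$ and has already been predicted, we know its label and can tell whether the query is a hit. Otherwise the query is not a hit. Queries that are not hits are answered from $\Gamma$.

A hit on $(e,\tau)$ also needs $L_{e,\tau+1}$, whose position lies in $G\cup O$. If it lies in $O$, it has already been predicted, because its prediction cannot follow a hit on $(e,\tau)$. So the simulation can always continue.

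The left side of the lemma is $I(X;L_O\mid\Omega,D,L_G)$, which therefore equals $H(L_O\mid\Omega,D,L_G)$. Let $\nu$ be the number of positions. Reveal $D$, then $L_G$, then $L_O$, then the remaining labels. The chain rule gives

$$b\nu=H(L\mid\Omega)\le H(D)+b\,\mathbb E|G|+H(L_O\mid\Omega,D,L_G)+b\,\mathbb E(\nu-|G|-|O|).$$

Rearranging proves the lemma. ∎

### B. Proof of Theorem 2

We may assume that $S\le2Mb$. Since $b\ge8/\varepsilon$, a term of $O(1)$ bits per node is absorbed in $O(\varepsilon Mb)$.

**Step 1: A quiet interval.** Put $\Delta=\lceil\lambda/\varepsilon\rceil$ and $R=\lceil\Delta/\varepsilon\rceil$. Then $4\Delta\le R\le3\lambda/\varepsilon^2\le T$. The erasure-free execution contains at least $T/(2R)$ disjoint intervals of $R$ rounds. By averaging, one of them, say rounds $s+1,\dots,s+R$, has at most $4\lambda MR$ queries and at most $12\varepsilon Mb$ bits of communication in expectation.

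**Step 2: Each node pays for its predictions.** For $s\le\theta<s+R$, let $X_k$ be the memory of node $k$ after round $\theta$. Its work in rounds $\theta+1,\dots,s+R$ is a run, whose input is $X_k$ together with the messages it receives.

Let $A_k$ be the set of positions that this run predicts, let $V_k$ be the set it touches, and put $\alpha_k=\mathbb E|A_k|$. Let $D_k$ list the received messages and the hints for $A_k$. Lemma 3, with $O=A_k$ and $G=V_k\setminus A_k$, gives

$$0\le H(X_k\mid\Omega,D_k,L_{V_k})\le S_k-b\alpha_k+H(D_k).\tag{5}$$

For any set $\mathcal N$ of nodes,

$$\sum_{k\in\mathcal N}H(D_k)\le\varepsilon b\sum_{k\in\mathcal N}\alpha_k+O(\varepsilon Mb).\tag{6}$$

Combining (5) and (6), and using $S\le2Mb$, we get

$$\sum_{k\in\mathcal N}\alpha_k\le\frac1b\sum_{k\in\mathcal N}S_k+O(\varepsilon M).\tag{7}$$

**Step 3: Choosing the time of the erasure.** The first hit of a run on a synapse is a prediction. By (7) with $\theta=s$, the expected number of pairs $(k,e)$ such that node $k$ hits synapse $e$ during the interval is $O(M)$. Call such a pair *abandoned at $\theta$* if its last hit in the interval falls in rounds $\theta-\Delta+1,\dots,\theta$.

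Choose $\theta$ uniformly from $s+\Delta,\dots,s+R-1$. There are at least $R/2$ choices, and a pair is abandoned for at most $\Delta$ of them. By averaging, we can fix a $\theta$ for which, in expectation, $O(\varepsilon M)$ pairs are abandoned and $O(\lambda M)$ queries are made in round $\theta+1$. From now on $X_k,A_k,V_k,D_k$ refer to this $\theta$.

Call a position *old* if its time is at most $\theta-\Delta$. For an erasable node $k$, let *recovery $k$* be the execution of round $\theta+1$ when node $k$ is erased after round $\theta$. This is a run whose input is the memories of the other nodes.

Call a synapse $e$ *exceptional* if any of the following holds.

- The position $(e,\theta)$ is not hit in round $\theta+1$ of the erasure-free execution, or is not hit in some recovery.
- It belongs to an abandoned pair.
- It is hit at least $\Delta$ times in round $\theta+1$ of the erasure-free execution.

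In expectation there are $O(\varepsilon M)$ synapses of each kind. For the first kind, apply (4) to at most $M+1$ executions. For the other two, use the choice of $\theta$ and $\Delta\ge\lambda/\varepsilon$.

Every other synapse contributes at least one to $\sum_k|A_k|$. Call it *lone* if it contributes exactly one. Only one node, its *owner*, hits a lone synapse in rounds $\theta+1,\dots,s+R$. A lone synapse $e$ has two further properties.

(a) *No node except its owner hits $e$ in rounds $\theta-\Delta+1,\dots,\theta$.* Such a node would form an abandoned pair with $e$.

(b) *No $V_k$ contains an old position of $e$.* The owner's hits on $e$ form one interval that starts at its only prediction. The owner reaches $(e,\theta)$ during round $\theta+1$ with fewer than $\Delta$ hits on $e$. So the interval starts after time $\theta-\Delta$.

By (7), the expected number of lone synapses with a reliable owner is at most $S_0/b+O(\varepsilon M)$.

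**Step 4: Recovery must use old labels.** Let $e$ be lone with an erasable owner $k$. Recovery $k$ hits $(e,\theta)$. Call $e$ *leaked* if recovery $k$ hits no old position of $e$.

Consider the run that simulates all nodes except $k$ in rounds $\theta-\Delta+1,\dots,\theta$ and then performs recovery $k$. Its input has two parts. The memories after round $\theta-\Delta$ are determined by $\Omega$ and the old labels. The other part is the list $\Pi_k$ of messages that node $k$ sends in those rounds.

By (a), the first hit of this run on a leaked synapse owned by $k$ occurs during the recovery. That hit predicts a position that is not old. Let $O_k$ be the set of these positions.

Apply Lemma 3 with $X$ constant, $O=O_k$, $G$ the complement of $O_k$, and $D$ consisting of $\Pi_k$ and the hints for $O_k$. This gives

$$(1-\varepsilon)\,b\,\mathbb E|O_k|\le H(\Pi_k)+1.$$

Summing over $k$ and using Step 1, the expected number of leaked synapses is $O(\varepsilon M)$.

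**Step 5: The old labels are paid for separately.** Perform all the recoveries one after another, each starting from the memories $X=(X_k)_k$. This is a single run with at most $MB\le B^2$ queries.

Take a lone synapse that has an erasable owner and is not leaked. The run hits one of its old positions. The first such hit is a prediction, because the predecessor of an old position is also old. Let $O$ contain this predicted position for each such synapse.

Every synapse now contributes at least two to $\sum_k|A_k|+|O|$, with three exceptions. Exceptional synapses may contribute nothing. Leaked synapses contribute one, and so do lone synapses with a reliable owner. Therefore

$$\sum_k\alpha_k+\mathbb E|O|\ \ge\ 2M-\frac{S_0}{b}-O(\varepsilon M).\tag{8}$$

Let $G$ be the complement of $O$, and let $D$ consist of all the $D_k$ and the hints for $O$. By (b), every $V_k$ is contained in $G$. So $(D,L_G)$ determines each $(D_k,L_{V_k})$. Lemma 3, subadditivity of entropy and (5) give

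$$
\begin{aligned}
b\,\mathbb E|O|-H(D)&\le H(X\mid\Omega,D,L_G)\\
&\le\sum_kH(X_k\mid\Omega,D_k,L_{V_k})\\
&\le S-b\sum_k\alpha_k+\sum_kH(D_k).
\end{aligned}
$$

Also $H(D)\le\sum_kH(D_k)+\varepsilon b\,\mathbb E|O|+1$. Substituting this and (6), and then using (8), we obtain

$$S\ \ge\ (1-2\varepsilon)\,b\Big(\sum_k\alpha_k+\mathbb E|O|\Big)-O(\varepsilon Mb)\ \ge\ 2Mb-S_0-O(\varepsilon Mb).$$

This proves Theorem 2. ∎
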